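\documentclass{article}
\usepackage[hmargin=1.2in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\rstar}{\mathcal{R}^{\star}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\hhat}{\widehat{h}}
\newcommand{\hstar}{h^{\star}}
\newcommand{\HC}{C^{\frac12}(\Hcal)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotprod}[1]{\langle #1\rangle}

\title{A Short Convergence Proof for Random Gradient-Free\\ Optimization in Hilbert Spaces}
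\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two main convergence theorems of Peixoto, Csillag, da Costa and Saporito for Functional Gradient-Free Descent. The original analysis computes the second moment of an infinite-dimensional gradient estimator exactly, passes an unbounded operator through an expectation, and appeals to co-coercivity. All three steps can be avoided. The estimator is a diagonal rescaling of the classical finite-dimensional one, and its norms can be bounded sample by sample, before any expectation is taken. This recovers both theorems with their constants and doubles the admissible learning rates in the smooth case. For smooth risks it also gives a $O(1/N)$ rate in place of $O(1/\sqrt N)$, and convergence of the expected risk with no assumption on minimizers.
\end{abstract}

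\section{Introduction}

Least-squares PDE solvers, inverse problems and nonparametric learning all lead to the problem
\begin{equation}
    \min_{h\in\Hcal}\risk(h),
\end{equation}
for a convex, Fr\'echet differentiable risk $\risk$ on an infinite-dimensional separable Hilbert space $\Hcal$. In many such problems the directional derivatives $D\risk(h;v)=\dotprod{\nabla\risk(h),v}$ can be evaluated, while the gradient cannot.

For this setting, Peixoto, Csillag, da Costa and Saporito \cite{fgfd} introduced Functional Gradient-Free Descent (FGFD), which probes the risk along Gaussian directions in a subspace of random finite dimension. Their main results bound the expected excess risk for convex risks \cite[Theorem~3]{fgfd} and for convex risks with Lipschitz gradient \cite[Theorem~4]{fgfd}. In this paper we give a simpler proof of both, as Theorems~\ref{thm:convex} and~\ref{thm:smooth}. No result of \cite{fgfd}, or of any other cited work, is used as an ingredient.

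\subsection{A motivating example: the finite-dimensional estimator}

A vector $\bx\in\bbR^k$ can be estimated from $M$ random linear measurements through
\begin{equation}
    \label{eq:y}
    \by=\frac1M\sum_{m=1}^{M}\dotprod{\bx,\bz_m}\,\bz_m,
    \qquad \bz_1,\ldots,\bz_M \text{ i.i.d.\ } \mathcal N(\mathbf 0,\mathbf I_k),
\end{equation}
as in \cite{nesterov}. When $M$ is proportional to $k$, the second moment of $\by$ is at most a constant times $\norm{\bx}^2$ (Lemma~\ref{lem:finite}).

In \cite{fgfd} this estimator serves as motivation, and the moments of the FGFD estimator are then computed from scratch. We observe that FGFD applies \eqref{eq:y} between two diagonal rescalings. The first turns the gradient into a vector $\bx$ of random length, and preserves the squared norm on average. The second returns $\by$ to $\Hcal$, and at most doubles the squared norm when $\Hcal$ is measured in the weighted norm of the analysis. So the finite-dimensional bound carries over, at the price of a factor of two.

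\subsection{Background: the analysis of random gradient-free methods}

To our knowledge, the only earlier proof of the two theorems is the original one \cite[Section~2 and Appendices~A.1--A.4]{fgfd}. Ours differs from it in three main ways.

\begin{enumerate}[label=(\roman*)]
\item \emph{No exact second moment.} The original proof derives a formula for the weighted second moment from a matrix-valued Gaussian fourth-moment identity, and then estimates its terms \cite[Theorem~2 and Corollary~2]{fgfd}. We replace this by the first inequality in \eqref{eq:pathwise}, which holds for every sample.

\item \emph{No covariance operators or unbounded operators.} The original proof studies the covariance of random directions that have only weak second moments, and then proves unbiasedness a second time after applying the unbounded inverse of the preconditioner \cite[Proposition~1 and Lemmas~2--4]{fgfd}. We need only the mean of each scalar coordinate, and every series that we exchange with an expectation has nonnegative terms.

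\item \emph{No co-coercivity.} In the smooth case, the original proof quotes the co-coercivity of $\nabla\risk$ to keep the iterates near a minimizer. We note that the expected risk does not increase, which bounds the gradients whether or not a minimizer exists.
\end{enumerate}

We keep from \cite{fgfd} the weighted norm and the inequality $\gamma_i\ge t_i/2$ of its Lemma~1, which we reprove in one line by a folklore symmetry argument. Both proofs also telescope squared distances, as is standard in stochastic approximation \cite{nemirovski}.

The other devices have precedents as well. Dividing by tail probabilities is the Russian roulette estimator, reviewed in \cite{beatson}. Monotonicity of the expected risk is familiar from stochastic gradient descent under growth conditions \cite{schmidt}. It also appears in the finite-dimensional analysis of random subspace methods through moment bounds on the sketch \cite[Assumption~2.2 and Proposition~H.1]{omiya}. Norms defined by the inverse of a mean sketching operator are used in \cite{necoara} and, for quadratic problems in Hilbert space, in \cite{griebel}.

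\paragraph{Notation}
All spaces are real. The symbols $\dotprod{\cdot,\cdot}$ and $\norm{\cdot}$ serve for both $\Hcal$ and $\bbR^k$. Vectors of $\bbR^k$ are set in bold, so that $\bx$ has entries $x_i$. We write $\mean_n$ for expectation conditional on the iterates $h_1,\ldots,h_n$, and set $g_n=\nabla\risk(h_n)$ and $\rstar=\inf_{\Hcal}\risk$.

\section{Convergence of Functional Gradient-Free Descent}
\label{sec:main}

We first describe the algorithm, with the parameters of \cite[Theorems~3 and~4]{fgfd}. Take any linearly independent sequence with dense span in $\Hcal$ (a \emph{pre-basis}), and let $e_1,e_2,\ldots$ be the orthonormal basis that Gram--Schmidt produces from it. Take any distribution $\prob_K$ with infinite support in the positive integers, and any $c>0$. For $K\sim\prob_K$, set
\begin{equation*}
    t_i=\prob[K\ge i],\qquad
    \gamma_i=\mean[t_K\mid K\ge i],\qquad
    M_k=\lceil k/c\rceil,\qquad
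    \kappa=1+2c.
\end{equation*}
The $t_i$ are nonincreasing, and $t_i,\gamma_i\in(0,1]$. Distances are measured by
\begin{equation*}
    \norm{h}_C^2=\sum_{i=1}^\infty\frac{\dotprod{h,e_i}^2}{\gamma_i}\;\ge\;\norm{h}^2 .
\end{equation*}
The subspace on which this sum is finite is written $\HC$, since it is the range of the square root of the operator $C:e_i\mapsto\gamma_ie_i$. It contains every $e_i$.

Fix a starting point $h_1\in\HC$ and learning rates $\alpha_1,\ldots,\alpha_N>0$. At step $n$, independently of the past, FGFD draws $K\sim\prob_K$ and then i.i.d.\ vectors $\bz_1,\ldots,\bz_{M_K}\sim\mathcal N(\mathbf 0,\mathbf I_K)$. It sets\footnote{In \cite{fgfd} the directions are written $B_K\mathbf R_K^{-1}\mathbf T_K^{-1/2}\bz_m$. These are the same vectors, because $B_K\mathbf R_K^{-1}=[e_1,\ldots,e_K]$ and $\mathbf T_K=\operatorname{diag}(t_1,\ldots,t_K)$.}
\begin{equation}
    \label{eq:update}
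    v_m=\sum_{i=1}^K\frac{z_{m,i}}{\sqrt{t_i}}\,e_i,\qquad
    \ghat_n=\frac{t_K}{M_K}\sum_{m=1}^{M_K}D\risk(h_n;v_m)\,v_m,\qquad
    h_{n+1}=h_n-\alpha_n\ghat_n .
\end{equation}
The averaged iterate is $\hhat=S_N^{-1}\sum_{n=1}^N\alpha_nh_n$, where $S_N=\sum_{n=1}^N\alpha_n$.

Our only Gaussian computation is the following classical one.

\begin{lemma}
\label{lem:finite}
For $\bx\in\bbR^k$ and $M=M_k$, the vector \eqref{eq:y} satisfies $\mean[\by]=\bx$ and $\mean[\norm{\by}^2]\le\kappa\norm{\bx}^2$.
\end{lemma}
\begin{proof}
A single summand $\dotprod{\bx,\bz}\bz$ has mean $\bx$. Since monomials that are odd in some $z_i$ have mean zero, its second moment is $\sum_{i,j}x_i^2\,\mean[z_i^2z_j^2]=(k+2)\norm{\bx}^2$. Averaging divides the variance by $M_k$, so $\mean[\norm{\by}^2]=\bigl(1+\frac{k+1}{M_k}\bigr)\norm{\bx}^2$. Finally, $k+1\le2k\le2cM_k$.
\end{proof}

Rescaling now gives everything we need to know about $\ghat_n$.

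\begin{proposition}
\label{prop:moments}
At every step $n$:
\begin{enumerate}[label=\textup{(\alph*)}]
    \item $\mean_n[\norm{\ghat_n}_C^2]\le2\kappa\norm{g_n}^2$;
    \item $\mean_n[\norm{\ghat_n}^2]\le\kappa\,\mean_n[\dotprod{g_n,\ghat_n}]$;
    \item $\mean_n[\dotprod{\ghat_n,e_i}]=\gamma_i\dotprod{g_n,e_i}$ for every $i$.
\end{enumerate}
\end{proposition}
\begin{proof}
Define $\bx\in\bbR^K$ by $x_i=\dotprod{g_n,e_i}/\sqrt{t_i}$. The $i$-th entry is present with probability $t_i$, so $\mean_n[\norm{\bx}^2]=\norm{g_n}^2$. Moreover $D\risk(h_n;v_m)=\dotprod{\bx,\bz_m}$. Hence, with $\by$ given by \eqref{eq:y} for $M=M_K$,
\begin{equation}
    \label{eq:rescaling}
    \ghat_n=\sum_{i=1}^K\frac{t_K}{\sqrt{t_i}}\,y_i\,e_i .
\end{equation}
If $K'$ is an independent copy of $K$, then by symmetry
\begin{equation*}
    t_i\gamma_i=\mean[t_K\mathbf 1\{K\ge i\}]=\prob[K'\ge K\ge i]\ge\tfrac12\,\prob[K\ge i,\ K'\ge i]=\tfrac12\,t_i^2 .
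\end{equation*}
For $i\le K$ we have $t_K\le t_i$, and therefore $t_K^2/(t_i\gamma_i)\le2$ and $t_K^2/t_i\le t_K$. Thus \eqref{eq:rescaling} gives, for every sample,
\begin{equation}
    \label{eq:pathwise}
    \norm{\ghat_n}_C^2\le2\norm{\by}^2,\qquad
    \norm{\ghat_n}^2\le t_K\norm{\by}^2,\qquad
    \dotprod{g_n,\ghat_n}=t_K\dotprod{\bx,\by}.
\end{equation}
Now apply Lemma~\ref{lem:finite} given $K$, and average over $K$. The first relation yields (a), which also shows that the expectations in (b) and (c) exist. The other two yield $\mean_n[\norm{\ghat_n}^2]\le\kappa\,\mean_n[t_K\norm{\bx}^2]=\kappa\,\mean_n[\dotprod{g_n,\ghat_n}]$, which is (b). The $i$-th coordinate of \eqref{eq:rescaling} has mean $\mean[t_K\mathbf 1\{K\ge i\}]\dotprod{g_n,e_i}/t_i$, which is (c).
\end{proof}

We turn to the two main results. The first is \cite[Theorem~3]{fgfd}.

\begin{theorem}
\label{thm:convex}
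If $\risk$ is convex and Fr\'echet differentiable, then for every $h\in\HC$,
\begin{equation}
    \label{eq:convex}
    \mean[\risk(\hhat)]-\risk(h)\le
    \frac{\norm{h-h_1}_C^2}{2S_N}
    +(1+2c)\,\frac{\sum_{n=1}^N\alpha_n^2\,\mean[\norm{g_n}^2]}{S_N}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that the right-hand side is finite. Expanding a scalar square and using Proposition~\ref{prop:moments}(c), we get
\begin{equation*}
    \frac{\mean_n[\dotprod{h_{n+1}-h,e_i}^2]}{\gamma_i}
    =\frac{\dotprod{h_n-h,e_i}^2}{\gamma_i}
    -2\alpha_n\dotprod{g_n,e_i}\dotprod{h_n-h,e_i}
    +\alpha_n^2\,\frac{\mean_n[\dotprod{\ghat_n,e_i}^2]}{\gamma_i}.
\end{equation*}
The middle term carries neither a weight nor an expectation. Sum over $i$, using Parseval's identity for that term and monotone convergence for the others:
\begin{equation}
    \label{eq:step}
    \mean_n[\norm{h_{n+1}-h}_C^2]
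    =\norm{h_n-h}_C^2-2\alpha_n\dotprod{g_n,h_n-h}+\alpha_n^2\,\mean_n[\norm{\ghat_n}_C^2].
\end{equation}
The three squared norms are integrable by Proposition~\ref{prop:moments}(a) and the triangle inequality, and hence so is the remaining term. Convexity gives
\begin{equation*}
    \dotprod{\nabla\risk(h),h_n-h}\le\risk(h_n)-\risk(h)\le\dotprod{g_n,h_n-h},
\end{equation*}
so $\risk(h_n)$ is integrable too. Insert the upper bound and Proposition~\ref{prop:moments}(a) into \eqref{eq:step}, take expectations and telescope:
\begin{equation}
    \label{eq:sum}
    \sum_{n=1}^N\alpha_n\bigl(\mean[\risk(h_n)]-\risk(h)\bigr)
    \le\tfrac12\norm{h-h_1}_C^2+\kappa\sum_{n=1}^N\alpha_n^2\,\mean[\norm{g_n}^2].
\end{equation}
Since $S_N\risk(\hhat)\le\sum_{n=1}^N\alpha_n\risk(h_n)$ by convexity, this proves \eqref{eq:convex}.
\end{proof}

The second result contains \cite[Theorem~4]{fgfd}, which is the bound \eqref{eq:smooth} under the stricter condition $\alpha_n\le1/((1+2c)L)$.

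\begin{theorem}
\label{thm:smooth}
Let $\risk$ be convex and bounded below, with $L$-Lipschitz gradient,\footnote{We take $L>0$. If $L=0$, then $\risk$ is affine and bounded below, hence constant, and there is nothing to prove.} and let $\alpha_n\le2/((1+2c)L)$ for $1\le n\le N$. Then $\mean[\risk(h_n)]$ is nonincreasing in $n$. If moreover $\risk$ has a minimizer $\hstar\in\HC$, then
\begin{equation}
    \label{eq:smooth}
    \mean[\risk(\hhat)]-\risk(\hstar)\le
    \norm{\hstar-h_1}_C^2\left[\frac1{2S_N}+(1+2c)\,L^2\,\frac{\sum_{n=1}^N\alpha_n^2}{S_N}\right].
\end{equation}
\end{theorem}
\begin{proof}
Integrating the gradient along a segment gives the usual inequality
\begin{equation}
    \label{eq:descent}
    \risk(u+w)\le\risk(u)+\dotprod{\nabla\risk(u),w}+\tfrac L2\norm{w}^2 .
\end{equation}
With $u=h_n$ and $w=-\alpha_n\ghat_n$, Proposition~\ref{prop:moments}(b) yields
\begin{equation*}
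    \mean_n[\risk(h_{n+1})]\le\risk(h_n)-\alpha_n\Bigl(\frac1\kappa-\frac{L\alpha_n}2\Bigr)\mean_n[\norm{\ghat_n}^2]\le\risk(h_n).
\end{equation*}
As $\risk$ is bounded below, we may take expectations, which proves the first claim. With $u=h_n$ and $w=-g_n/L$, inequality \eqref{eq:descent} gives $\rstar\le\risk(h_n)-\norm{g_n}^2/(2L)$. Therefore
\begin{equation}
    \label{eq:gradient}
    \mean[\norm{g_n}^2]\le2L\bigl(\mean[\risk(h_n)]-\rstar\bigr)\le2L\bigl(\risk(h_1)-\rstar\bigr).
\end{equation}
Finally, if $\hstar$ is a minimizer, then $\nabla\risk(\hstar)=0$, and \eqref{eq:descent} with $u=\hstar$ and $w=h_1-\hstar$ bounds the last expression by $L^2\norm{h_1-\hstar}^2\le L^2\norm{h_1-\hstar}_C^2$. Substitute this into \eqref{eq:convex} with $h=\hstar$.
\end{proof}

This completes the proof of the main results of \cite{fgfd}.

\begin{remark}
The law of $\bz$ entered only through Lemma~\ref{lem:finite}, whose proof needs just $\mean[\bz\bz^{\mathsf T}]=\mathbf I_k$ and $\mean[\dotprod{\bx,\bz}^2\norm{\bz}^2]\le(k+2)\norm{\bx}^2$. When $\norm{\bz}^2=k$, the second condition follows from the first. Both theorems therefore hold for random sign vectors, for uniform points on the sphere of radius $\sqrt k$, and for uniformly chosen coordinate vectors scaled by $\sqrt k$. These laws do not have the Gaussian fourth moments required in \cite[Remark~5]{fgfd}.
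\end{remark}

\section{Using the same estimates to sharpen the guarantees}

With the best constant learning rate, \eqref{eq:smooth} is of order $1/\sqrt N$. It also requires $\hstar\in\HC$, a condition that ties $\prob_K$ to the unknown solution. Keeping the middle expression in \eqref{eq:gradient} addresses both points.

\begin{corollary}
\label{cor:fast}
Let $\risk$ be convex and bounded below, with $L$-Lipschitz gradient, and let $\alpha_n\le1/(4\kappa L)$ for all $n$. Then, for every $h\in\HC$,
\begin{equation}
    \label{eq:fast}
    \max\bigl\{\mean[\risk(\hhat)],\,\mean[\risk(h_N)]\bigr\}-\rstar
    \le2\bigl(\risk(h)-\rstar\bigr)+\frac{\norm{h-h_1}_C^2}{S_N}.
\end{equation}
In particular, with a constant learning rate, the left-hand side tends to zero as $N\to\infty$ for every $\prob_K$ with infinite support. It is $O(1/N)$ if $\risk$ has a minimizer in $\HC$.
\end{corollary}
\begin{proof}
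The argument is in Appendix~\ref{sec:proof fast}.
\end{proof}

The proof absorbs the gradient term into the left-hand side of \eqref{eq:sum}, a known way to obtain fast rates for smooth losses \cite{srebro,vaswani}. A bound of similar shape, for a different algorithm and quadratic risks, is \cite[Theorem~2]{griebel}.

The corollary covers the risks of the linear PDEs in \cite[Section~3]{fgfd}. These have the form $\frac12\norm{Ah-f}^2$ for a bounded linear map $A$ between Hilbert spaces, so they are convex and nonnegative, with $L=\norm{A}^2$. The expected risk thus tends to its infimum even if the PDE has no solution in the chosen Sobolev space.

\section{Conclusion}

Writing the FGFD estimator in the form \eqref{eq:rescaling} reduces its analysis to the classical estimator in $\bbR^k$ and one inequality between tail probabilities. Both convergence theorems of \cite{fgfd} then follow from elementary manipulations. Since the bounds \eqref{eq:pathwise} hold for every sample, they may also be useful for high-probability guarantees, which we have not pursued.

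\appendix

\section{Proof of Corollary~\ref{cor:fast}}
\label{sec:proof fast}

Let $\Delta_n=\mean[\risk(h_n)]-\rstar$. By Theorem~\ref{thm:smooth}, these numbers are finite and nonincreasing. Inequality \eqref{eq:gradient}, which was proved without assuming a minimizer, gives
\begin{equation*}
    \kappa\alpha_n^2\,\mean[\norm{g_n}^2]\le2\kappa L\alpha_n^2\Delta_n\le\tfrac12\alpha_n\Delta_n .
\end{equation*}
Substituting into \eqref{eq:sum} and rearranging, we obtain
\begin{equation*}
    \frac1{S_N}\sum_{n=1}^N\alpha_n\Delta_n\le2\bigl(\risk(h)-\rstar\bigr)+\frac{\norm{h-h_1}_C^2}{S_N}.
\end{equation*}
The left-hand side is at least $\mean[\risk(\hhat)]-\rstar$ by convexity, and at least $\Delta_N$ by monotonicity. This proves \eqref{eq:fast}.

For a constant learning rate $\alpha$ we have $S_N=\alpha N$, so a minimizer $h\in\HC$ gives the rate $O(1/N)$. In general, the upper limit of the left-hand side of \eqref{eq:fast} is at most $2(\risk(h)-\rstar)$ for every $h\in\HC$. This can be made arbitrarily small, because $\HC$ is dense in $\Hcal$ and $\risk$ is continuous. \qed

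\end{document}
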